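# A SHORT PROOF OF THE JOUANNAUD–KODRATOFF CHARACTERIZATION OF THE FUNCTIONS SYNTHESIZED BY ONE-STEP "B.M.W." MATCHING

Claude

*Autonomous unpublished manuscript*

**Summary:**

Jouannaud and Kodratoff showed that the LISP functions synthesized from examples by one-step BMW matching are those computed by two restricted program schemes. We prove this from two short lemmas, for vectors of variables and for any choice of match. Their informal setting is made precise: programs have no dead code, the matcher may return any recurrence that fits the examples, and a stationary domain is admitted for certain non-recursive programs.

The number of examples is then treated separately. Two suffice for constant fragments. Three suffice when the program and the match have one input variable, one accumulator and linear growth. With two input variables the three-example claim is false. We replace it by a bound of six for programs of the restricted scheme with linear growth and independent accumulators.

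## 1. INTRODUCTION

SUMMERS [9] synthesizes a LISP program by turning examples into traces and finding a recurrence between the traces. JOUANNAUD and KODRATOFF [3] look for this recurrence with the BOYER-MOORE-WEGBREIT (BMW) technique, and characterize the functions obtained in one step. KODRATOFF [4] counts the examples needed for a related scheme, and LE BLANC [6] formalizes the method by term rewriting. I know of no later proof of the characterization.

The proof in [3] passes through eleven lemmas. The decisive one, Lemma 11, says that two programs which agree on three examples are equivalent. Its proof is left to a technical report, which I have not seen.

The characterization does not require any such comparison of two programs. Only finitely many programs fit three examples, so finitely many further examples remove all the wrong ones. What remains is to observe that the restrictions on the scheme say exactly that the program reads atoms of its inputs. This is the whole proof (section 3.1). It also repairs the original, since Lemma 11 fails for vectors of variables. Section 3.2, which the theorem does not use, proves that lemma in the one-variable case and gives a substitute for vectors.

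The construction of the domain and the argument for restriction 1 come from [3]. Eliminating hypotheses by examples is the standard idea of GOLD [1]. The equations of section 3.2 are tree analogues of the word equations with loops studied in [2,5], and the coding of words by polynomials used there is a known device (see [8]). No lemma of [3] is assumed.

## 2. SYNTHESIS METHODOLOGY

### 2.1. Notations and definitions

A *tree* is a finite cons-tree. Its size $|t|$ is its number of cons nodes.

A composition of car and cdr is written as a word on the letters $a$ (car) and $d$ (cdr), in the order of application. For instance, cadr is $da$. The word is thus the address of the subtree selected, and a "right factor" in [3] is a prefix here. Leaves are identified with their addresses, and $\varepsilon$ is the empty word. For $b\ne\varepsilon$, the word $w \bmod b$ is what remains of $w$ when all initial copies of $b$ are deleted.

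A set of words is *prefix-free* if none of them is a proper prefix of another. The leaves of a tree form a prefix-free set. Conversely, every finite prefix-free set consists of leaves of some tree: take the proper prefixes of its words as cons nodes.

We use one classical fact [7, section 1.3]: if two nonempty words have a common positive power, they have the same primitive root.

### 2.2. Computational traces

Let $x_0$ and $\alpha$ be trees, and let $\alpha$ have a leaf marked $*$ at an address $b\neq\varepsilon$. The *ascending linear domain* is the sequence $(x_k)$ in which $x_{k+1}$ is $\alpha$ with $x_k$ in place of $*$. The atoms of each $x_k$, other than nil, receive distinct names. From the construction:

> **(1)** A word $b^kv$ is a leaf of $x_k$ iff $v$ is a leaf of $x_0$. A word $w$ which does not begin with $b^k$ is a leaf of $x_k$ iff $w\bmod b$ is a leaf of $\alpha$.

Exactly one leaf $\pi$ of $x_0$ is a prefix of $bbb\cdots$. The test $p_k$ asks whether there is an atom at $b^k\pi$. On $x_k$ the tests $p_0,\dots,p_{k-1}$ are false and $p_k$ is true, because $b^j\pi$ is a proper prefix of the leaf $b^k\pi$ for $j<k$.

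The *fragment* $f_k$ is the output $F(x_k)$ with each atom other than nil replaced by its address in $x_k$. These addresses are the *labels* of $f_k$. As in [3], a function is described by its traces $p_k\to f_k$, and programs with the same fragments on a domain are called equivalent.

### 2.3. The synthesis technique

A one-step match yields a program of the form

$$F(x)\leftarrow F'(x,\dots,x;\ x;\ \mathrm{nil},\dots,\mathrm{nil}),$$

$$F'(\vec\xi;\,xx;\,\vec z)\leftarrow \textbf{if } \mathrm{atom}(\pi(xx)) \textbf{ then } A(\vec\xi,\vec z)\ \textbf{ else } H\big[\vec\xi,\ F'(\vec c(\vec\xi);\ b(xx);\ \vec G(\vec\xi,\vec z))\big].$$

The trees $A,H,\vec G$ are the $f'_0,h,\vec g$ of [3]. Each input variable $\xi_i$ is advanced by its own word $c_i$. A leaf of these trees is one of the following:

- nil;
- the recursive call (in $H$);
- an accumulator $z_i$ (in $A$ or $\vec G$);
- a term $u(\xi_i)$ with $u\ne\varepsilon$, which we call the *selector* $(u,c_i)$.

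This syntax is the content of restrictions 3, 4 and 5 of [3]. The triple $(H,A,\vec G)$, written with selectors, is a *recurrence*.

Recurrences have *no dead code*: the recursive call occurs in $H$, and each accumulator occurs in $A$ and in some component of $\vec G$. This makes explicit what [3] uses when it lists the terminal functions of $f_k$. Repeated occurrences are allowed.

Write $H_j,A_j,\vec G_j$ for the trees in which each selector $(u,c)$ is replaced by the label $c^ju$. After $j$ calls, the variable $\xi_i$ is at address $c_i^j$ and the test is $p_j$. So if $p_k$ is the first true test, the program returns the value of

$$f_k=H_0[H_1[\cdots H_{k-1}[A_k(\vec Z_k)]\cdots]],\qquad \vec Z_0=(\mathrm{nil},\dots,\mathrm{nil}),\quad \vec Z_{j+1}=\vec G_j(\vec Z_j). \tag{2}$$

Since there is no dead code:

> **(3)** The labels of $f_k$ are the words $c^ku$ for $(u,c)$ in $A$, and the words $c^ju$ with $j<k$ for $(u,c)$ in $H$ or $\vec G$.

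## 3. THE SYNTHESIS ALGORITHM AND THE RESTRICTED PROGRAM SCHEME

**Synthesis algorithm.** Compute $b$, $\pi$ and the fragments of the given examples. Return a constant fragment or a recurrence which reproduces these fragments. Fail if there is none.

As in the proof in [3], this is all that is used about the matcher. No assumption is made on which match it chooses.

A function is *synthesized from $N$ examples* if, on some domain, the algorithm succeeds on $f_0,\dots,f_{N-1}$ and every program it may return reproduces all the $f_k$. Validity for all $k$ is the hypothesis of Summers' synthesis theorem as used in [3]. Let $\mathcal{FA}$ be the class of functions synthesized from finitely many examples.

**Program scheme 0.** The program is a single fragment whose labels form a prefix-free set.

One boundary case, not discussed in [3], needs a convention. The labels may exhaust the leaves of a tree, as in cons(cdr $x$, car $x$), and then they cannot remain leaves on a growing domain. For these programs we admit the stationary domain $x_k=x_0$, which needs no tests. One may instead exclude these programs from scheme 0; the proof covers both choices.

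**Program scheme 1.** The program is as in section 2.3, with the following restrictions, numbered as in [3].

- **R1.** There is a word $e\neq\varepsilon$ such that $b=e^q$ with $q>0$, and each $c$ is $e^r$ for some $0\le r\le q$.
- **R2.** $\pi$ is a prefix of $bbb\cdots$.
- **R6.** The set $X=\{\pi\}\cup\{v : b^kv \text{ is a label of } f_k \text{ for some } k\}$ is prefix-free.
- **R7.** The set $Y$ is prefix-free. It consists of $b$ and the words $c^ju \bmod b$ for $j\ge0$, where $(u,c)$ is a selector of $H$ or $\vec G$, or a selector of $A$ with $c\ne b$.

By (3), $X$ is the set $X_0$ of [3]. The set $Y$ is called $\mathcal A$ there, and the additional requirement $\varepsilon\notin Y$ follows from R7. Let $\mathcal{FS}$ be the class of functions computed by the two schemes.

### 3.1. The characterization

**Theorem:** $\mathcal{FA}=\mathcal{FS}$.

**Lemma 1:** *A program as in section 2.3 satisfies R1, R2, R6 and R7 iff there is an ascending linear domain, with the same $b$ and $\pi$, on which every label of every $f_k$ is a leaf of $x_k$.*

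**Proof:** Assume the restrictions. The set $X$ is finite, since $b^kv=c^ju$ with $j\le k$ forces $|v|\le|u|$. The set $Y$ is finite, since $c^ju\bmod b$ is a suffix of $e^su$ for some $s<q$. Choose $x_0$ with $X$ among its leaves and $\alpha$ with $Y$ among its leaves, and put $*$ at $b$. A label of $f_k$ either is $b^kv$ with $v\in X$, or does not begin with $b^k$ and has its residue mod $b$ in $Y$. By (1), it is a leaf of $x_k$. By R2, the domain has the right $\pi$.

Conversely, take such a domain. R2 holds by the definition of $\pi$. R6 holds because, by (1), $X$ consists of leaves of $x_0$.

Let $(u,c)$ be a selector. For every $j$, the word $c^j$ is a node of $x_j$ or $x_{j+1}$. It is therefore a prefix of $b^{j+1}$ followed by a bounded number of letters. Letting $j$ grow, we get $|c|\le|b|$, and either $c=\varepsilon$ or $ccc\cdots=bbb\cdots$. This gives R1, with $e$ the primitive root of $b$.

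For R7 we show that $Y$ consists of leaves of $\alpha$. If $(u,c)$ is in $H$ or $\vec G$, then $c^ju$ is a label of $f_k$ for all large $k$, and is eventually shorter than $b^k$. If $(u,c)$ is in $A$ and $c=e^r$ with $r<q$, put $k=j+nq$. Then the label $c^ku=b^{nr}c^ju$ has the same residue as $c^ju$, and is shorter than $b^k$ for large $n$. In both cases, (1) shows that $c^ju\bmod b$ is a leaf of $\alpha$. ∎

**Lemma 2:** *Up to the names of the accumulators, only finitely many recurrences reproduce given fragments $f_0,f_1,f_2$.*

**Proof:** Every accumulator occurs in $A$, so there are at most $|f_0|+1$ of them. By (2), the trees $H$, $A$ and the components of $\vec G$ have size at most $|f_1|$. By (3), for each selector $(u,c)$ the word $cu$ is a label of $f_1$ or $f_2$. This leaves finitely many choices. ∎

**First part of the proof: $\mathcal{FA}\subseteq\mathcal{FS}$.**

A synthesized program reproduces all the fragments, and the labels of $f_k$ are leaves of $x_k$ by definition. If the program is a constant fragment, its labels are leaves of $x_0$, so it belongs to scheme 0. Otherwise it belongs to scheme 1 by Lemma 1.

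**Second part of the proof: $\mathcal{FS}\subseteq\mathcal{FA}$.**

Let $P$ belong to one of the schemes. There is a domain on which the labels of its $k$-th fragment are leaves of $x_k$ for every $k$. For scheme 1 this is Lemma 1. For scheme 0, let $x_0$ be a tree whose leaves include the labels and one other leaf $b\neq\varepsilon$, and let $\alpha$ be $x_0$ with $*$ at $b$. If no such tree exists, we are in the boundary case and use the stationary domain.

Give all the atoms of each input distinct names other than nil. The fragments computed from the examples are then exactly those of $P$, so the algorithm never fails.

By Lemma 2, it has finitely many possible answers on the first three examples. Each answer which is not equivalent to $P$ differs from $P$ at some fragment. Choose $N\geq 3$ larger than one such index for each wrong answer. On $N$ examples, every possible answer is equivalent to $P$. ∎

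### 3.2. The number of examples

**Property 1 (two examples):** *If a recurrence has $f_0=f_1$, then all its fragments are equal.*

**Proof:** We have $|f_0|=|A|$, while $|f_1|$ is at least $|H|+|A|$ plus the sizes of the components of $\vec G$. Hence $H$ is the bare recursive call and every component of $\vec G$ is a leaf. As there is no dead code, $\vec G$ permutes the accumulators, so $f_k=A_k(\mathrm{nil},\dots,\mathrm{nil})$. Finally, $f_0=f_1$ forces $c=\varepsilon$ in every selector. ∎

Call a recurrence *separated* if the recursive call occurs once, and the $i$-th component of $\vec G$ contains $z_i$ once and no other accumulator. The tree $A$ may repeat accumulators. By (2), $|f_k|$ is then affine in $k$.

With a single accumulator, a recurrence which is not separated grows exponentially. The next property therefore covers the one-variable scheme displayed in [3], whose growth is asserted there to be linear.

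**Property 2 (three examples):** *Take two separated recurrences, each of which uses a single word $c$ in all its selectors. If they agree on $f_0,f_1,f_2$, they agree on every $f_k$.*

**Proof:** Primes denote the second recurrence. If $f_1$ has no label, there are no selectors, and we take $c=c'=\varepsilon$. Otherwise, by (3), a longest label of $f_2$ begins with $c$ and is longer by $|c|$ than a longest label of $f_1$. So again $c=c'$. Let $\tau$ be the injective operation which prefixes $c$ to every label.

A *context* is a tree with one hole $\square$. Juxtaposition denotes substitution in the hole. Every context is a product of *letters* $\mathrm{cons}(t,\square)$ and $\mathrm{cons}(\square,t)$. The number $\ell(C)$ of leaves to the left of the hole is additive under products, and so is the number to its right. Write $s\sqsubseteq t$ if $t$ arises from $s$ by replacing some nil leaves by trees of positive size. We shall use the following remark twice.

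> **(4)** In a tree of size at most $2n$, two subtrees of size at least $n$ are nested.

Formula (2) now reads
$$f_k=H(\tau H)\cdots(\tau^{k-1}H)\,B_k .$$
Here $B_k$ is $\tau^kB_0$ with each nil leaf replaced by $(\tau^{k-1}G)\cdots(\tau G)\,G\,\mathrm{nil}$, where $G$ is a context attached to that leaf ($G=\square$ for a constant nil). Call such a sequence *simple*.

A simple sequence satisfies $\tau B_1\sqsubseteq B_2$. Either its sizes increase strictly, or $B_k=\tau^kB_0$ for all $k$. If $B_0$ is not a leaf, the left subtrees of the $B_k$ form a simple sequence, and so do the right subtrees.

*First step: removing $H$.* Since the sizes are affine in $k$, we have $|f_2|\le2|f_1|$. The subtrees $(\tau H)B_2$ and $(\tau H')B'_2$ of $f_2$ have size at least $|f_1|$. By (4) we may assume that $H'=HU$ for a context $U$. Cancelling $H$ gives
$$B_1=UB'_1,\qquad (\tau H)B_2=U(\tau H)(\tau U)B'_2 .$$
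Put $C=(\tau H)(\tau U)$ and $D=U(\tau H)$. From $\tau B_1\sqsubseteq B_2$ we get
$$C\,(\tau B'_1)\sqsubseteq D\,(\tau U)B'_2 .$$

The holes of $C$ and $D$ have the same depth and the same number of leaves on each side. Suppose the hole of $C$ lay to the left of the hole of $D$. Then that hole and the $\ell(C)$ leaves before it would mark disjoint subtrees of $D$ to the left of its hole, giving $\ell(D)>\ell(C)$. The right side is excluded in the same way. So the holes coincide, and $|C|=|D|$ gives $C=D$.

Comparing the total lengths of the labels in $C$ and $D$ shows that $\tau U=U$. Therefore $U$ commutes with $\tau H$, and hence with every $\tau^jH$ for $j\geq 0$. It follows that $f_k=f'_k$ is equivalent to
$$B_k=U^kB'_k. \tag{5}$$

*Second step.* We show, by induction on $|B_0|$, that for any simple sequences and any context $U=\tau U$, equation (5) for $k\le2$ implies (5) for all $k$.

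(i) *$B_0$ is a label.* Then $B_1$ is a leaf, so $U=\square$ and both sides of (5) are $\tau^kB_0$.

(ii) *$B_0$ is nil.* Put $s=G'\,\mathrm{nil}$. The hypotheses are
$$G\,\mathrm{nil}=Us,\qquad (\tau G)\,G\,\mathrm{nil}=UU(\tau G')\,s .$$
The second tree has size $2|G|$. By (4), its subtree $U(\tau G')s$ contains its subtree $G\,\mathrm{nil}$. So $\tau G$ begins with $U=\tau U$, and $G=UW$ for a context $W$. Cancelling $U$ gives
$$W\,\mathrm{nil}=s,\qquad (\tau W)\,U\,s=U(\tau G')\,s .$$
In the left-to-right order of leaves, the two displayed occurrences of $s$ in the last tree are offset by $|\ell(W)-\ell(G')|$. This is less than the number of leaves of $s$, so they overlap and therefore coincide. Thus $\ell(W)=\ell(G')$, whence $W=G'$, and $U$ commutes with $\tau G'$. Now $G=UG'$ and $U$ commutes with every $\tau^jG'$, which gives (5).

(iii) *$B_0$ is not a leaf and $U=\square$.* Apply the induction hypothesis to the left subtrees and to the right subtrees.

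(iv) *$B_0$ is not a leaf and $U=EU_1$ for a letter $E$.* By symmetry let $E=\mathrm{cons}(t,\square)$, where $\tau t=t$. Let $L_k$ and $L'_k$ be the left subtrees of $B_k$ and $B'_k$. By (5), $L_1=L_2=t$. Hence $L_k=t$ for all $k$, and $L'_0=t$.

From $\tau B_1\sqsubseteq B_2$ we get $\tau B'_1\sqsubseteq UB'_2$. So $|L'_1|\le|t|=|L'_0|$, and $L'_k=t$ for all $k$ as well.

Thus $B_k=ER_k$ and $B'_k=ER'_k$ for simple sequences $R_k$ and $R'_k$. Equation (5) becomes $R_k=(U_1E)^kR'_k$, and the induction hypothesis applies. ∎

**Example 1: three examples do not suffice for vectors.** Take $x_k=(T_0\ T_1\cdots T_k)$ and $b=\pi=d$. Let $\xi$ stay fixed and let $\eta$ advance by cdr. Writing $\square$ for the recursive call, consider two recurrences:

| $H$ | $A$ | $G$ | output on $x_k$ |
|---|---|---|---|
| cons(car $\eta$, $\square$) | cons(car $\xi$, nil) | none | $(T_0\ T_1\cdots T_{k-1}\ T_0)$ |
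| $\square$ | cons(car $\xi$, $z$) | cons(car $\eta$, $z$) | $(T_0\ T_{k-1}\cdots T_1\ T_0)$ |

Both belong to scheme 1, with $X=Y=\{a,d\}$. On the first three inputs, both return $(T_0)$, $(T_0\ T_0)$ and $(T_0\ T_1\ T_0)$. On $x_3$ they return $(T_0\ T_1\ T_2\ T_0)$ and $(T_0\ T_2\ T_1\ T_0)$. So Lemma 11 of [3] does not extend to vectors, although that paper regards the scalar notation as no loss of generality. A constant bound still holds for separated recurrences.

**Property 3 (six examples):** *Take two separated recurrences which satisfy R1 for the same $b$. If they agree on $f_0,\dots,f_5$, they agree on every $f_k$.*

**Proof:** Replace all labels by one symbol, and apply the two steps above with $\tau$ the identity.

If $U=\square$, we obtain, up to labels, $H=H'$ and $G=G'$ at every nil leaf of $f_0$. The selectors of the two recurrences thus occupy the same places. They are equal, since each $(u,c)$ is read from the corresponding labels $u$ and $cu$ in $f_0,f_1,f_2$.

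If $U\neq\square$, the induction removes letters by case (iv) until it reaches case (ii) with a rotation $V$ of $U$. Let $K$ be the product of the removed letters. Up to labels,
$$H'=HU=UH,\qquad UK=KV,\qquad G=VG'=G'V,$$
so $H^kKG^k=H'^kKG'^k$. With the labels restored,
$$f_k=H_0\cdots H_{k-1}\,K_k\,G_{k-1}\cdots G_0\ \mathrm{nil},$$
and likewise for $f'_k$. These two products have the same letters up to labels.

Let $e$ be the primitive root of $b$. Write each label as $e^nv$, where $v$ does not begin with $e$. Code a letter by the vector which has, for each of its labels, the pair $(1,n)$ at the coordinate (address of the label in the letter, $v$), and zero elsewhere. This code determines the labels. By R1, the code of each letter of $H_j$, $K_j$ or $G_j$ is affine in $j$.

Let $\Phi_k=\sum_i(\text{code of the } i\text{-th letter of } f_k)\,\theta^i$, where $\theta$ is an indeterminate. Let $\lambda,\lambda',\nu$ be the numbers of letters of $H$, $H'$ and $HG$; note that $H'G'$ also has $\nu$ letters. Summing geometric series and their derivatives expresses $\Phi_k$ as a combination of
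$$1,\qquad \theta^{\lambda k},\qquad k\,\theta^{\lambda k},\qquad \theta^{\nu k},$$
with coefficients rational in $\theta$ and independent of $k$. The same holds for $\Phi'_k$, with $\lambda'$ in place of $\lambda$. Hence $\Phi_k-\Phi'_k$ satisfies the linear recurrence with characteristic polynomial
$$(S-1)(S-\theta^{\lambda})^2(S-\theta^{\lambda'})^2(S-\theta^{\nu}).$$
Its first six terms vanish, so all its terms vanish. ∎

**Example 2: no constant suffices if accumulators may be exchanged.** Let $m\ge2$, let $H=\square$, and let $A$ be the list $(z_1\cdots z_m)$. Compare
$$\vec G=(\mathrm{cons}(\mathrm{nil},z_m),\,z_1,\dots,z_{m-1}),\qquad \vec G'=(\mathrm{cons}(\mathrm{nil},z_{m-1}),\,z_1,\dots,z_{m-2},\,z_m).$$
There are no selectors, so both programs belong to scheme 1 with $b=\pi=d$. For $k<m$, both give $k$ entries cons(nil, nil) followed by $m-k$ entries nil. For $k=m$ their last entries differ. In the generality of the theorem, the number $N$ must therefore depend on the program.

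## 4. CONCLUSION

Under the conventions of sections 2.3 and 3, the characterization rests on two facts: the restrictions say that labels are leaves of the inputs, and three examples leave finitely many candidates.

The number of examples is a separate question. It is two for constant fragments. Among separated recurrences, three suffice when each uses a single word $c$, and six suffice under R1. Without separation there is no constant bound. I have not determined whether six can be lowered to five or four.
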